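# Exactly Proper Losses for Conditional Generative Models: $N$ Bounded Decisions from $O(\varepsilon^{-2}\log^2 N)$ Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional generative model is often available only through its samples, and each input often comes with a single observed response. Kernel metrics can be estimated without bias in this setting, but their features are fixed in advance. Criteria that fit a decision to the generated samples are adaptive, but the true distribution need not minimize them. We show that the two advantages can be combined. For any $N\ge2$ decisions with bounded costs, on any response space, we construct a loss that uses a fixed number $O(\varepsilon^{-2}\log^2N)$ of draws per input and is exactly proper. It is uniformly within $\varepsilon$ of the cost of an $\varepsilon$-optimal decision rule applied to those draws.

We derive two consequences for $b$-bit responses. First, the Bayes risk of a bounded decision problem can be approximated by a proper loss with polynomially many draws if and only if the problem can be learned from polynomially many samples. Second, for any finite class $\mathcal F$ of bounded discriminators, $\mathrm{poly}(b,\log|\mathcal F|,1/\varepsilon)$ draws give a proper loss that controls the squared discriminator distance up to a factor $O(b)$ and an additive $\varepsilon^2$. On parity discriminators, every bounded kernel loses a factor exponential in $b$. These results concern the number of draws. Evaluating the loss takes time linear in $N$, which is exponential in both consequences.

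## 1 Introduction

Aleatoric uncertainty is the randomness that remains in a response once the input is known. A conditional generative model represents it by simulation, and its users turn the simulated responses into decisions. To train or rank such models, one wants a loss that can be computed from one observed response and a fixed number of model draws. Its expectation should be minimized by the true conditional distribution, in which case the loss is called *proper*. It should also be sensitive to the errors that matter downstream.

The available criteria fall into three groups, and each gives up one of these properties:

1. *Kernel Metrics:* Huang, Lam and Zhang [18] introduced the average maximum mean discrepancy (AMMD). Up to a model-independent constant, it has an unbiased estimator that needs two draws per input and no discriminator. A kernel, however, spreads its sensitivity over all of its features. When the relevant feature is one of exponentially many, it can miss a large error almost entirely (Theorem 7).

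2. *Learned Criteria:* One can fit a density [9], a predictor [13] or a discriminator [3] using the generated samples. This selects features adaptively, but the fitting introduces a bias that depends on the model under evaluation [4, 5]. A wrong model can then score better than the truth, however many inputs are observed.

3. *Debiased Scores:* Exact corrections are known for polynomial scores [14, 15] and for Gaussian ensembles [19]. General debiasing schemes use a random and unbounded number of draws [6, 15].

We ask how much adaptivity is compatible with exact propriety and a fixed number of draws. Our main result, Theorem 1, starts from $N$ decisions with costs in $[-1,1]$. It gives a proper loss with $m$ draws that equals, up to $O(\log(eN)/\sqrt m)$, the cost of learning a decision from the draws and applying it to the real response. The construction adds a small correction to an exponential-weights potential. The correction is itself a kernel statistic, whose kernel is learned from the other draws.

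The result has three further implications. 1) On a finite response space, learnability determines which bounded Bayes risks can be approximated by fixed-draw proper losses, up to factors polynomial in the accuracy and in the bit length of a response (Theorem 4). Some dependence on the response space is unavoidable (Theorem 8). 2) On a finite response space, such losses control a finite discriminator class as well as any bounded scoring rule that sees the whole model distribution, up to constants and with polynomially many draws (Theorem 5). By quantization, this covers Lipschitz neural discriminators on bounded continuous responses (Corollary 6). 3) The number of draws in Theorem 1 is optimal up to one factor of $\log N$, for accuracies between order $N^{-1/4}$ and $1/4$ (Theorem 7).

## 2 Related Work

**Proper Losses from Samples.** Proper scoring rules are surveyed in [16], and Ferro [14] introduced their finite-ensemble versions. The closest work is that of Frongillo, Kimpara and Waggoner [15]. On finite spaces, they show that a divergence can be implemented with $m$ model draws exactly when it is a polynomial of degree at most $m$ in the model. We determine, up to polynomial factors, what low-degree proper losses can approximate. Aiyer et al. [1] study when discriminator distances can be evaluated from many observations of one distribution. Here each conditional distribution is observed once.

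**Convex Polynomial Approximation.** Propriety requires a concave polynomial, and multivariate Bernstein polynomials do not preserve concavity [20]. Adding a correction to restore the shape is a classical idea [21, 8], but the constants there depend on the number of variables. We know of no earlier shape-preserving approximation of a minimum of $N$ linear functionals with degree polylogarithmic in $N$. A related problem arises in mechanism design, where Dughmi et al. [11] implement exponential weights exactly with a random number of samples.

**Borrowed Techniques.** Our product weights are those of [10]. Checking concavity through a discrete Hessian follows [12]. The penalized improvement argument for Theorem 5 is modeled on [23, 7]. The martingale obstruction in Theorem 7 is standard in online learning [22], and the Ramsey reduction in Theorem 8 follows the approach of [2].

## 3 Conditional Generative Models and Proper Losses

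### 3.1 Losses with a Fixed Number of Draws

Let $(X,Y)$ take values in $\mathcal X\times\mathcal Y$, and let $P_x$ be the conditional law of $Y$ given $X=x$. A generator $G$ maps independent noise $\xi$ and an input $x$ to a response $G(\xi,x)$ with law $Q_x$. We write $Pf=\int f\,dP$. Logarithms are natural, and $C$ denotes an absolute constant whose value may change.

An *$m$-draw loss* is a measurable function $\ell:\mathcal Y\times\mathcal Y^m\to[-1,1]$. For distributions $P,Q$ on $\mathcal Y$, take independent $Y\sim P$ and $Z\sim Q^m$, and set
$$S_\ell(Q,P)=\mathbb E\,\ell(Y;Z),\qquad H_\ell(P)=S_\ell(P,P),\qquad D_\ell(P,Q)=S_\ell(Q,P)-H_\ell(P).$$
The loss is *proper* if $D_\ell\ge0$ for all $P,Q$. It is *strictly proper* if, in addition, $D_\ell(P,Q)=0$ only when $P=Q$.

A *scoring rule* $S(Q,y)\in[-1,1]$ may depend on all of $Q$, and we use the same terms for it. For a proper loss or rule, $H(P)=\min_QS(Q,P)$, so $H$ is concave.

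For a kernel $0\le k\le1$, the two-draw loss
$$\ell_k(y;z_1,z_2)=\tfrac12\{k(z_1,z_2)-k(y,z_1)-k(y,z_2)\}$$
has $D_{\ell_k}=\frac12\mathrm{MMD}^2$ [17]. Averaging $\mathrm{MMD}^2(P_x,Q_x)$ over $x$ gives the $\mathrm{AMMD}^2$ of [18].

### 3.2 Decisions and Discriminators

A *decision problem* is a family of measurable costs $c_a:\mathcal Y\to[-1,1]$. Its Bayes risk is $R(P)=\inf_aPc_a$. For a probability vector $\rho$ on the decisions, we write $c(\rho,y)=\sum_a\rho_ac_a(y)$. Every proper scoring rule is a decision problem, with forecasts as decisions and $R=H$.

A class $\mathcal F$ of discriminators $f:\mathcal Y\to[-1,1]$ defines the distance
$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|.$$
A loss or scoring rule *$(\gamma,\varepsilon)$-dominates* $\mathcal F$ if
$$D(P,Q)\ge\gamma\{d_{\mathcal F}(P,Q)^2-\varepsilon^2\}\qquad\text{for all }P,Q.$$

## 4 Generalization beyond Kernel Metrics

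We first explain why the direct constructions do not suffice. We then define the new metric, derive its consequences, and compare it with what other losses can achieve. All remaining proofs are in Sections A and B.

### 4.1 Obstacles in Previous Approaches

**Bias of the Plug-in Loss:** Suppose that $Y$ is Bernoulli($p$) and is predicted by the mean of $m$ Bernoulli($q$) draws. The expected squared error is $(p-q)^2+q(1-q)/m+p(1-p)$. It is generally not minimized at $q=p$.

**Loss of Concavity:** Any symmetric statistic $h$ of $m$ draws has a jackknife version
$$\ell(y;z)=h(z)+\sum_{i=1}^m\{h(z^{i\to y})-h(z)\},\tag{1}$$
where $z^{i\to y}$ is $z$ with its $i$th entry replaced by $y$. This loss is proper if and only if $Q\mapsto Q^mh$ is concave. Taking $h$ to be a concave function of the empirical distribution does not ensure this [20].

**Dimension:** Classical corrections would treat $R$ as a function of up to $\min(N,|\mathcal Y|)$ variables. Both numbers are exponentially large in our applications.

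### 4.2 Average Decision Discrepancy (ADD)

Fix $N$ decisions and $m\ge2$, and put
$$f_a=-c_a,\qquad\tau=\frac1{250\sqrt m},\qquad\theta=\frac1{250m^2},\qquad\varphi(t)=\frac t{256-t}.$$
For a finite list $w$ of responses, define
$$W(w)=\frac1N\sum_a\prod_{u\in w}(1+\tau f_a(u)).$$
Let $\pi_w$ be the probability vector proportional to the summands. We regard $f(u)$ as the vector $(f_a(u))_a$, so that $\rho f(u)$ is its mean under $\rho$. Each $\rho$ defines a kernel
$$\kappa_\rho(u,u')=\frac{\operatorname{Cov}_\rho(f(u),f(u'))}{(1+\tau\rho f(u))(1+\tau\rho f(u'))}.$$
Let $z\setminus ij$ denote $z$ without its entries $i$ and $j$. Our statistic is
$$g(z)=\log W(z)+\theta\sum_{i<j}\varphi\big(\kappa_{\pi_{z\setminus ij}}(z_i,z_j)\big),\qquad h(z)=-\frac{g(z)}{\tau m}.\tag{2}$$
The loss is (1), divided by a positive constant that brings it into $[-1,1]$. It can be evaluated in $O(m^3N)$ arithmetic operations.

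**Theorem 1.** *Let $\mathcal Y$ be any measurable space, let $c_1,\dots,c_N:\mathcal Y\to[-1,1]$ be measurable, and let $m\ge2$. Put $\eta=C\log(eN)/\sqrt m$. The loss above is proper, and there is a decision rule $z\mapsto\rho_z$ such that*

*(i) $|\ell(y;z)-c(\rho_z,y)|\le\eta$ for all $y$ and $z$;*

*(ii) $|H_\ell(P)-R(P)|\le\eta$ for all $P$.*

Together, (i) and (ii) show that the rule $\rho$ has regret at most $2\eta$ when it learns from the true distribution. They also give
$$\Big|D_\ell(P,Q)-\big\{\mathbb E_{Z\sim Q^m,\,Y\sim P}\,c(\rho_Z,Y)-R(P)\big\}\Big|\le2\eta.$$
Thus $D_\ell$ measures the real-world regret of a decision learned from the model. The agreement with regret is approximate, but propriety is exact.

We define the metric by
$$\mathrm{ADD}(P,Q)=\mathbb E_{x\sim P_X}\,D_\ell(P_x,Q_x).$$

**Remark 2.** The costs may depend measurably on $x$, since (2) is an explicit formula. If $\mathcal Y$ carries a characteristic kernel $0\le k\le1$, then $(1-m^{-1/2})\ell+m^{-1/2}\ell_k$ is strictly proper and satisfies Theorem 1 with a larger $C$. For this version, $\mathrm{ADD}(P,Q)=0$ if and only if $P_x=Q_x$ for almost every $x$.

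Given i.i.d. pairs $(x_i,y_i)$ and independent noise vectors $\xi_{i,j}$, compute
$$\hat L(G)=\frac1n\sum_{i=1}^n\ell\big(y_i;\,G(\xi_{i,1},x_i),\dots,G(\xi_{i,m},x_i)\big).\tag{3}$$

**Theorem 3.** *$\hat L(G)$ is an unbiased estimator of $\mathrm{ADD}(P,Q)+C_0$, where $C_0=\mathbb E_xH_\ell(P_x)$ does not depend on $G$. Its variance is at most $1/n$.*

This holds because the summands are i.i.d., lie in $[-1,1]$, and have mean $\mathbb E_xS_\ell(Q_x,P_x)$. ADD therefore keeps the guarantee that motivates AMMD.

### 4.3 Learnability and Exact Propriety

Let $\mathcal Y$ be finite, and allow arbitrarily many decisions. Let $\mathcal K\subset[-1,1]^{\mathcal Y}$ be the closed convex hull of their costs. We compare two sample sizes:

- $m_{\rm learn}(\varepsilon)$ is the least $m\ge1$ for which some map $z\mapsto c_z\in\mathcal K$ satisfies $\mathbb E_{Z\sim P^m}Pc_Z\le R(P)+\varepsilon$ for all $P$.
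- $m_{\rm prop}(\varepsilon)$ is the least $m\ge1$ for which some proper $m$-draw loss satisfies $\sup_P|H_\ell(P)-R(P)|\le\varepsilon$.

**Theorem 4.** *Suppose that $\log|\mathcal Y|\le b$ with $b\ge1$. For every decision problem and every $\varepsilon\in(0,1)$,*
$$m_{\rm prop}(2\varepsilon)\le C\Big(\frac{b\,m_{\rm learn}(\varepsilon)}{\varepsilon}\Big)^2,\qquad m_{\rm learn}(4\varepsilon)\le\frac{Cb\,m_{\rm prop}(\varepsilon)}{\varepsilon^2}.$$
*The loss giving the first bound is uniformly within $\varepsilon$ of the cost of a decision rule with regret at most $3\varepsilon$.*

In particular, a bounded proper scoring rule has an exactly proper approximation of this kind with polynomially many draws if and only if it is polynomially learnable. No smoothness or algebraic structure is required of the rule.

### 4.4 Discriminator Classes

The next theorem shows that access to the full distribution of a model gives no advantage, beyond constants, in controlling a finite class of discriminators.

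**Theorem 5.** *Let $\mathcal Y$ and $\mathcal F$ be finite, and let $\gamma,\varepsilon\in(0,1]$. Suppose that some proper scoring rule $(\gamma,\varepsilon)$-dominates $\mathcal F$. Then, for every*
$$m\ge C\gamma^{-4}\varepsilon^{-8}\log^2(4|\mathcal F|/\varepsilon),$$
*some proper $m$-draw loss $(\gamma/16,6\varepsilon)$-dominates $\mathcal F$.*

The size of $\mathcal Y$ does not enter this bound. A smoothed logarithmic score always satisfies the hypothesis with $\gamma=1/(8b)$, which leads to a statement for general response spaces.

**Assumption 1.** There are $b,v\ge1$, a measurable map $q:\mathcal Y\to\mathcal Y_0$ with $|\mathcal Y_0|\le e^b$, and a class $\mathcal F_0$ of at most $e^v$ functions $\mathcal Y_0\to[-1,1]$. Every $f\in\mathcal F$ is uniformly within $\varepsilon$ of $f_0\circ q$ for some $f_0\in\mathcal F_0$.

**Corollary 6.** *Let $\varepsilon\in(0,1]$ and suppose that Assumption 1 holds. For every $m\ge Cb^4\varepsilon^{-8}(v+\log(4/\varepsilon))^2$, there is a proper $m$-draw loss such that, for all conditional laws,*
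$$\mathbb E_x\,d_{\mathcal F}(P_x,Q_x)^2\le256\,b\,\mathrm{ADD}(P,Q)+81\varepsilon^2.$$

Consider networks $[0,1]^d\to[-1,1]$ with $p$ parameters in $[-1,1]$. Suppose they are $L$-Lipschitz in the response and in the parameters, in the supremum norm, with $L\ge1$. Grids give Assumption 1 with $b=O(d\log(4L/\varepsilon))$ and $v=O(p\log(4L/\varepsilon))$. The number of draws is then polynomial in $d$, $p$, $\log L$ and $1/\varepsilon$.

The supremum over discriminators lies inside the expectation over $x$. The bound therefore holds against an adversary who chooses a different network at every input, although each input has only one real response.

### 4.5 Comparisons among Metrics

The parity functions separate these losses from kernel metrics and limit possible improvements. Each parity on $p$ bits is computed by a one-hidden-layer ReLU network with $O(p)$ units.

**Theorem 7.** *Let $\mathcal Y=\{\pm1\}^p$, and let $\mathcal F$ consist of the $K=2^p-1$ nonconstant parities. Let $R$ be the Bayes risk of the $N=2K$ costs $\pm f$, $f\in\mathcal F$.*

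*(a) If $K^{-1/4}\le\varepsilon\le1/4$ and an $m$-draw loss has $|H_\ell-R|\le\varepsilon$, then $m+1\ge(\log K)/(18\varepsilon^2)$.*

*(b) If $0<\varepsilon\le1/2$, $\gamma>0$, and an $m$-draw loss $(\gamma,\varepsilon)$-dominates $\mathcal F$, then $m+1\ge\log(3\gamma\varepsilon^2\sqrt K)/(2\varepsilon^2)$.*

*(c) If $\varepsilon\le1/2$ and a proper scoring rule $(\gamma,\varepsilon)$-dominates $\mathcal F$, then $\gamma\le8/(3p)$.*

*(d) For every kernel $0\le k\le1$, there are $P,Q$ with $d_{\mathcal F}(P,Q)=1$ and $\mathrm{MMD}^2(P,Q)\le1/K$.*

By (a), Theorem 1 is within a factor $\log N$ of the necessary number of draws. By (c), the factor $b$ in Corollary 6 has the right order. Part (d) concerns the population metric, so additional draws cannot help AMMD. On this class, a proper loss with $\mathrm{poly}(p)$ draws attains $\gamma$ of order $1/p$ at any fixed accuracy, while every bounded kernel has $\gamma=O(2^{-p})$.

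The dependence on the response space in Theorem 4 cannot be removed altogether.

**Theorem 8.** *On $\mathcal Y=\{1,\dots,K\}\times\{0,1\}$, consider the threshold classifiers with costs*
$$c_t(i,\sigma)=\mathbf 1\{\sigma\ne\mathbf 1\{i>t\}\},\qquad t=0,\dots,K.$$
*Then $m_{\rm learn}(\varepsilon)=O(\varepsilon^{-2})$ uniformly in $K$, but $m_{\rm prop}(1/5)\to\infty$ as $K\to\infty$.*

### 4.6 Training a Conditional Generative Model

Each generator is scored separately, so training is a single minimization.

**Algorithm 1: Minimum-ADD training**

*Input:* data $(x_i,y_i)_{i\le n}$, a proper $m$-draw loss, and a finite class $\mathcal G$ of generators.

1. For each $G\in\mathcal G$ and each $i$, draw $m$ independent responses at $x_i$.
2. Compute $\hat L(G)$ by (3).
3. Return a minimizer $\hat G$, with conditional law $\hat Q$.

**Theorem 9.** *With probability at least $1-\delta$,*
$$\mathrm{ADD}(P,\hat Q)\le\min_{G\in\mathcal G}\mathrm{ADD}(P,Q^G)+2\sqrt{2\log(2|\mathcal G|/\delta)/n}.$$
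*If $\mathcal G$ contains the true conditional law and the loss is that of Corollary 6, then on the same event*
$$\mathbb E_x\,d_{\mathcal F}(P_x,\hat Q_x)^2\le81\varepsilon^2+512\,b\sqrt{2\log(2|\mathcal G|/\delta)/n}.$$

This follows from Theorem 3, Hoeffding's inequality, a union bound over $\mathcal G$, and Corollary 6. No regularity in $x$ is assumed. The number $e^v$ of discriminators affects only the number of simulated responses, and not the amount of real data.

## 5 Conclusions

Exact propriety with a fixed number of draws does not confine evaluation to kernel metrics. For bounded costs on $b$-bit responses, it can accommodate every polynomially learnable decision problem and every discriminator class with a polynomial description, using polynomially many draws. We have not closed the gap between $\log N$ and $\log^2N$ draws, and we have not optimized the constants or the exponents in Theorem 5. We also make no claim of computational efficiency when $N$ is exponential. Finding structured families for which (2) can be evaluated quickly is the natural next step.

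## A Proof of Theorem 1

Until the final rescaling, $\ell$ denotes (1) with $h$ from (2). For a bounded function $B(u,u')$ and a finite signed measure $\mu$, write $B[\mu]=\iint B\,d\mu\,d\mu$. If $\mu(\mathcal Y)=0$ and $B$ depends on only one argument, then $B[\mu]=0$. Throughout, $\tau\le1/353$.

### A.1 Exact Propriety

**Lemma A.1.** *For every $w\in\mathcal Y^{m-2}$ and every finite signed measure $\mu$ with $\mu(\mathcal Y)=0$, we have $g(\cdot,\cdot,w)[\mu]\ge0$.*

*Proof.* The plan is to expand every term of $g$ in tensor powers of one feature map. The logarithm has a positive first-order term but negative higher-order terms. The correction has the opposite strengths, and each will absorb the negative part of the other.

**Step 1: the logarithm.** Fix $w$. Let $\pi=\pi_w$, let $E$ denote expectation under $\pi$, and define
$$v_u=\frac{f(u)-Ef(u)}{1+\tau Ef(u)}\in L^2(\pi).$$
Then $Ev_u=0$, $\|v_u\|\le2$ and $\kappa_\pi(u,u')=\langle v_u,v_{u'}\rangle$. Moreover,
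$$1+\tau f(u)=(1+\tau Ef(u))(1+\tau v_u).\tag{4}$$
Put
$$V_k=\Big\|\int v_u^{\otimes k}\,d\mu(u)\Big\|,\qquad\alpha_r=\sup_{k\ge1}\frac{V_k}{r^k}\quad(r\ge2).$$
These quantities are finite, and $\langle v_u,v_{u'}\rangle^k[\mu]=V_k^2$. We use the two radii $16$ and $s=1/(10\tau)>16$, and abbreviate $\alpha=\alpha_{16}$ and $\beta=\alpha_s$. Separating $k=1$ from $k\ge2$ gives
$$\beta^2\le100\tau^2V_1^2+(160\tau)^4\alpha^2.\tag{5}$$

By (4), $\log W(u,u',w)$ equals $\log(1+\tau^2\langle v_u,v_{u'}\rangle)$ plus terms that depend on at most one of $u,u'$. Expanding the logarithm,
$$\log W(\cdot,\cdot,w)[\mu]\ge\tau^2V_1^2-\alpha^2\sum_{k\ge2}\frac{(16\tau)^{2k}}k\ge\tau^2V_1^2-(16\tau)^4\alpha^2.\tag{6}$$

**Step 2: a calculus for the other terms.** Let $r,r'\ge2$. Say that $B$ has *$(r,r')$-size at most $M$* if there are operators $B_{jk}:L^2(\pi)^{\otimes k}\to L^2(\pi)^{\otimes j}$ with
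$$B(u,u')=\sum_{j,k\ge0}\langle v_u^{\otimes j},B_{jk}v_{u'}^{\otimes k}\rangle,\qquad\sum_{j,k}r^j(r')^k\|B_{jk}\|_{\rm op}\le M.$$
The series converges absolutely and uniformly. Terms with $j=0$ or $k=0$ integrate to zero against $\mu\otimes\mu$, so
$$|B[\mu]|\le M\alpha_r\alpha_{r'}.\tag{7}$$

Size bounds add under countable sums. They multiply under pointwise products, as one sees by taking tensor products of the operators. Geometric series then give two rules:

- If $B$ has size at most $t<1$, then $1/(1+B)$ has size at most $1/(1-t)$.
- If $B$ has size at most $64$, then $\varphi(B)=\sum_{k\ge1}(B/256)^k$ has size at most $1$.

Finally, let $\Gamma$ be a vector with $|\Gamma|\le M$ entrywise. Then $E[\Gamma v_u]$, $E[\Gamma v_{u'}]$ and $E[\Gamma v_uv_{u'}]$ have sizes at most $Mr$, $Mr'$ and $Mrr'$. For the last of these, the operator is multiplication by $\Gamma$.

**Step 3: the correction.** The sum in (2), evaluated at $(u,u',w)$, contains three types of pairs. Below, $\omega$ is the density with respect to $\pi$ of the weights obtained by deleting one or two entries of $w$. It satisfies $E\omega=1$ and $0<\omega\le\{(1+\tau)/(1-\tau)\}^2\le1.1$.

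*The pair $(u,u')$.* This term contributes
$$\varphi(\langle v_u,v_{u'}\rangle)[\mu]=\sum_{k\ge1}256^{-k}V_k^2\ge\alpha^2.$$

*A pair $(u,w_i)$.* The weights are $\rho\propto\omega(1+\tau v_{u'})\pi$. Use $(16,s)$-sizes, and recall that $\tau s=0.1$. The normalizing factor is $1+\tau E[\omega v_{u'}]$. Its second term has size at most $0.11$, so its reciprocal has size at most $1.13$. For $|\Gamma|\le1$, it follows that

- $\rho\Gamma$ has size at most $1.11\cdot1.13\le1.3$;
- $\rho(\Gamma v_u)$ has size at most $16\cdot1.1\cdot1.1\cdot1.13\le22$.

By (4), the factor $1+\tau Ef(u)$ cancels in
$$\kappa_\rho(u,w_i)=\frac{\rho(v_uf(w_i))-\rho(v_u)\,\rho f(w_i)}{(1+\tau\rho(v_u))(1+\tau\rho f(w_i))}.$$
This function has size at most
$$\frac{22(1+1.3)}{(1-22\tau)(1-1.3\tau)}\le64.$$
By (7), the pair contributes at least $-\alpha\beta$. The same bound holds for $(u',w_i)$ by symmetry.

*A pair $(w_i,w_j)$.* The weights are $\rho\propto\omega(1+\tau v_u)(1+\tau v_{u'})\pi$. Use $(s,s)$-sizes. The normalizing factor is $1+B$, where $B$ has size at most $1.1(0.2+0.01)=0.231$. For $|\Gamma|\le1$, the size of $\rho\Gamma$ is therefore at most $1.231/0.769\le2$. Hence $\kappa_\rho(w_i,w_j)$ has size at most $(2+4)/(1-2\tau)^2\le7$. By (7), the pair contributes at least $-\beta^2$.

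**Step 4: summation.** There are at most $2m$ pairs of the second type and $m^2/2$ of the third. Since $2m\alpha\beta\le\alpha^2/2+2m^2\beta^2$, the correction contributes at least
$$\theta\Big(\frac{\alpha^2}2-\frac52m^2\beta^2\Big)=\frac{\alpha^2}{500m^2}-\frac{\beta^2}{100}.$$
Add (6) and use (5). The terms $\tau^2V_1^2$ cancel, leaving
$$g(\cdot,\cdot,w)[\mu]\ge\alpha^2\Big(\frac1{500m^2}-101(16\tau)^4\Big)=\frac{\alpha^2}{m^2}\big(0.002-101\cdot0.064^4\big)\ge0.\qquad\square$$

**Lemma A.2.** *The loss (1) is proper, and $H_\ell(Q)=Q^mh$.*

*Proof.* Let $\mu=P-Q$ and $\psi(t)=(Q+t\mu)^mh$ for $t\in[0,1]$. By symmetry of $h$ and Lemma A.1,
$$\psi''(t)=m(m-1)\int h(\cdot,\cdot,w)[\mu]\,d(Q+t\mu)^{m-2}(w)\le0.$$
Taking expectations in (1) gives $S_\ell(Q,P)=\psi(0)+\psi'(0)$. In particular, $H_\ell(Q)=Q^mh$. Concavity gives $S_\ell(Q,P)\ge\psi(1)=H_\ell(P)$. $\square$

### A.2 Approximation of the Decision Cost

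All $O(\cdot)$ constants below are absolute. Note that $1/m=O(\tau^2)$ and $1/(\tau m)=O(\tau)$.

**Lemma A.3.** *For every $z$, there is a probability vector $\rho_z\le2\pi_z$ such that, for all $y$ and $i$,*
$$g(z^{i\to y})-g(z)=\tau\,\rho_z\big(f(y)-f(z_i)\big)+O(\tau^2).$$

*Proof.* Write $\pi=\pi_z$ and $\delta=f(y)-f(z_i)$. Replacing $z_i$ by $y$ multiplies the unnormalized weights by $1+\tau\delta+O(\tau^2)$. Hence $\log W$ changes by $\tau\pi\delta+O(\tau^2)$.

Consider a pair $j<k$ that does not contain $i$, and let $\rho=\pi_{z\setminus jk}$. We have $\rho/\pi=1+O(\tau)$. For $|\Gamma|\le1$, the replacement therefore changes $\rho\Gamma$ by
$$\tau\operatorname{Cov}_\rho(\Gamma,\delta)+O(\tau^2)=\tau\operatorname{Cov}_\pi(\Gamma,\delta)+O(\tau^2).$$

The corresponding term of (2) is $F\big(\rho f(z_j),\rho f(z_k),\rho(f(z_j)f(z_k))\big)$, where
$$F(t_1,t_2,t_3)=\varphi\Big(\frac{t_3-t_1t_2}{(1+\tau t_1)(1+\tau t_2)}\Big).$$
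On $[-1,1]^3$, we have $\|\nabla F\|_1\le1$, and $F$ and its second derivatives are $O(1)$. For every pair $j<k$, define the vector
$$\Psi_{jk}=\partial_1F\cdot f(z_j)+\partial_2F\cdot f(z_k)+\partial_3F\cdot f(z_j)f(z_k),$$
with the derivatives evaluated before the replacement. It depends only on $z$ and satisfies $|\Psi_{jk}|\le1$. By Taylor's theorem, the term of a pair not containing $i$ changes by $\tau\operatorname{Cov}_\pi(\Psi_{jk},\delta)+O(\tau^2)$.

Let $\Psi=\theta\sum_{j<k}\Psi_{jk}$, so that $|\Psi|\le1/500$. The pairs containing $i$ have total weight at most $\theta m=O(\tau^2)$. Consequently,
$$g(z^{i\to y})-g(z)=\tau\{\pi\delta+\operatorname{Cov}_\pi(\Psi,\delta)\}+O(\tau^2).$$
The vector $\rho_z=(1+\Psi-\pi\Psi)\pi$ has the required properties. $\square$

*Proof of Theorem 1.* Let $\bar c_a=m^{-1}\sum_ic_a(z_i)$ and $\bar c_*=\min_a\bar c_a$. Substituting Lemma A.3 into (1) gives
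$$\ell(y;z)=c(\rho_z,y)+h(z)-\rho_z\bar c+O(\tau).\tag{8}$$

Put
$$h_0=-\frac{\log W(z)}{\tau m},\qquad L_a=-\frac1{\tau m}\sum_i\log(1+\tau f_a(z_i)).$$
Then $h=h_0+O(\tau)$ and $L_a=\bar c_a+O(\tau)$. Since $W=N^{-1}\sum_ae^{-\tau mL_a}$,
$$\min_aL_a\le h_0\le\min_aL_a+\frac{\log N}{\tau m},\qquad\pi_zL=h_0-\frac{\mathrm{KL}(\pi_z\,\|\,\text{uniform})}{\tau m}\le h_0.$$
Thus both $|h-\bar c_*|$ and $\pi_z(\bar c-\bar c_*)$ are $O(\log(eN)/\sqrt m)$. Because $\bar c-\bar c_*\ge0$ and $\rho_z\le2\pi_z$, the same bound holds for $\rho_z(\bar c-\bar c_*)$. Equation (8) now gives (i).

For (ii), let $Z\sim P^m$. We have $\mathbb E\bar c_*\le R(P)$, so $H_\ell(P)=\mathbb Eh\le R(P)+O(\log(eN)/\sqrt m)$. In the other direction, Jensen's inequality gives
$$\mathbb E\log W(Z)\le\log\Big(\frac1N\sum_a(1-\tau Pc_a)^m\Big)\le-\tau mR(P).$$
Hence $H_\ell(P)\ge R(P)-O(\tau)$.

Let $\eta_0=O(\log(eN)/\sqrt m)$ bound both errors. By (i), $|\ell|\le1+\eta_0$. Dividing by $1+\eta_0$ preserves the propriety of Lemma A.2 and changes the loss by at most $\eta_0$. The theorem holds with $\eta=2\eta_0$. $\square$

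## B Proofs of the Remaining Results

We use the minimax theorem for bilinear functions on compact convex subsets of Euclidean space.

### B.1 Proof of Theorem 4

Let $k=m_{\rm learn}(\varepsilon)$, and let $(c_z)_{z\in\mathcal Y^k}$ be a corresponding learner. Regard its at most $e^{bk}$ outputs as the decisions of a new problem. Their Bayes risk satisfies
$$R(P)\le\min_zPc_z\le\mathbb E\,Pc_Z\le R(P)+\varepsilon.$$
Theorem 1 has $\eta\le\varepsilon$ with $O((bk/\varepsilon)^2)$ draws. This gives the first inequality and the final assertion.

Conversely, let $\ell$ be a proper $m$-draw loss with $|H_\ell-R|\le\varepsilon$. Fix $Q$ and put $s(y)=\mathbb E_{Z\sim Q^m}\ell(y;Z)$. For every $P$,
$$Ps\ge H_\ell(P)\ge\min_{c\in\mathcal K}Pc-\varepsilon.$$
By the minimax theorem, some $c^*\in\mathcal K$ satisfies $c^*\le s+\varepsilon$ pointwise.

Estimate $s$ by the average $\hat s$ over $T=\lceil4b/\varepsilon^2\rceil$ independent blocks of $m$ draws. Let $\Delta=\|\hat s-s\|_\infty$. The sub-Gaussian maximal inequality gives
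$$\mathbb E\Delta\le\sqrt{2\log(2|\mathcal Y|)/T}\le\varepsilon.$$
Choose $\hat c\in\mathcal K$ to minimize $\max_y(\hat c(y)-\hat s(y))$. Comparing with $c^*$ shows that $\hat c\le s+\varepsilon+2\Delta$. Therefore
$$\mathbb E\,Q\hat c\le H_\ell(Q)+3\varepsilon\le R(Q)+4\varepsilon.\qquad\square$$

### B.2 Proof of Theorem 5

We build a finite decision problem whose Bayes risk is strongly concave with respect to $d_{\mathcal F}$, up to the allowed error. We then apply Theorem 1.

Let $S_0$ be the given rule, with entropy $H_0$ and divergence $D_0$. Let $\mathcal K$ be the closed convex hull of the vectors $S_0(Q,\cdot)$. By propriety, $H_0(P)=\min_{s\in\mathcal K}Ps$. Write $r(P,s)=Ps-H_0(P)$. For any $s\in\mathcal K$ and $M=(P+Q)/2$,
$$\begin{aligned}r(P,s)+r(Q,s)&\ge2H_0(M)-H_0(P)-H_0(Q)\\&=D_0(P,M)+D_0(Q,M)\ \ge\ \gamma\{d_{\mathcal F}(P,Q)^2/2-2\varepsilon^2\}.\end{aligned}\tag{9}$$

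**Improvement steps.** A *slab* is a nonempty set
$$\mathcal D=\{P:j\varepsilon\le Pf\le(j+1)\varepsilon\},\qquad f\in\mathcal F,\ j\in\mathbb Z.$$
There are at most $4|\mathcal F|/\varepsilon$ slabs. Define
$$I(s,\mathcal D)=\min_{P\in\mathcal D}r(P,s)=\min_{P\in\mathcal D}\max_{s'\in\mathcal K}P(s-s').$$
By the minimax theorem, we can choose $s^{\mathcal D}\in\mathcal K$ with
$$Ps^{\mathcal D}\le Ps-I(s,\mathcal D)\qquad\text{for all }P\in\mathcal D.\tag{10}$$

**The decision problem.** Fix $s_\emptyset\in\mathcal K$. For a word $a$ in the alphabet of slabs, define recursively $s_{a\mathcal D}=(s_a)^{\mathcal D}$. The decisions are the words of length $|a|\le T=\lfloor2/(\gamma\varepsilon^2)\rfloor+1$, with costs
$$c_a=\tfrac14(s_a+\gamma\varepsilon^2|a|)\in[-1,1].$$
Their number $N$ satisfies $\log(eN)\le C\log(4|\mathcal F|/\varepsilon)/(\gamma\varepsilon^2)$.

**Concavity of its Bayes risk.** Fix $P,Q$, and put $d=d_{\mathcal F}(P,Q)$ and $M=(P+Q)/2$. Let $a$ be optimal for $M$. Comparison with the empty word gives $\gamma\varepsilon^2|a|\le2$. Thus $|a|\le T-1$, and $a$ can be extended by one letter.

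Take $f$ attaining $d$, and take slabs $\mathcal D\ni P$ and $\mathcal D'\ni Q$ defined by this $f$. Any $P'\in\mathcal D$ and $Q'\in\mathcal D'$ satisfy
$$d_{\mathcal F}(P',Q')^2\ge(d-2\varepsilon)_+^2\ge d^2/2-4\varepsilon^2.$$
By (9),
$$I(s_a,\mathcal D)+I(s_a,\mathcal D')\ge\gamma(d^2/4-4\varepsilon^2).$$
Use the decision $a\mathcal D$ for $P$ and the decision $a\mathcal D'$ for $Q$. By (10), after accounting for the two additional penalties,
$$2R(M)-R(P)-R(Q)\ge\frac\gamma4\Big(\frac{d^2}4-6\varepsilon^2\Big).$$

**The loss.** For the stated $m$, Theorem 1 gives a proper loss with $\eta\le\gamma\varepsilon^2/8$. Propriety implies $2H_\ell(M)\le2S_\ell(Q,M)=S_\ell(Q,P)+H_\ell(Q)$. Therefore
$$\begin{aligned}D_\ell(P,Q)&\ge2H_\ell(M)-H_\ell(P)-H_\ell(Q)\\&\ge\frac\gamma4\Big(\frac{d^2}4-6\varepsilon^2\Big)-4\eta\ \ge\ \frac\gamma{16}(d^2-32\varepsilon^2).\qquad\square\end{aligned}$$

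### B.3 Proof of Corollary 6

On $\mathcal Y_0$, let $U$ be uniform and write $\tilde Q=(Q+U)/2$. Define
$$S_0(Q,y)=-\frac{\log\tilde Q(y)+U\log\tilde Q}{2b}-1.$$
Since $0\le-\log\tilde Q\le2b$, this rule takes values in $[-1,1]$. By Pinsker's inequality,
$$D_0(P,Q)=\frac{\mathrm{KL}(\tilde P\,\|\,\tilde Q)}b\ge\frac{\|P-Q\|_1^2}{8b}\ge\frac{d_{\mathcal F_0}(P,Q)^2}{8b}.$$

Apply Theorem 5 with $\gamma=1/(8b)$, and compose the resulting loss with $q$ in every argument. It remains proper. Let $d_0$ be the $\mathcal F_0$-distance between the images of $P$ and $Q$ under $q$. Then
$$d_0^2\le128\,b\,D_\ell(P,Q)+36\varepsilon^2.$$
Assumption 1 gives $d_{\mathcal F}\le d_0+2\varepsilon$, so $d_{\mathcal F}^2\le2d_0^2+8\varepsilon^2$. Combine the two bounds and average over $x$. $\square$

### B.4 Proof of Theorem 7

Let $U$ be uniform. For $t\in(0,1]$, let $P$ be the random distribution $(1+\sigma tf)U$, with $f\in\mathcal F$ and $\sigma\in\{\pm1\}$ uniform and independent. Then
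$$\mathbb EP=U,\qquad d_{\mathcal F}(P,U)=t,\qquad R(P)=-t,\qquad R(U)=0.$$
Orthogonality of the parities gives
$$\chi^2(\mathbb EP^{m+1}\,\|\,U^{m+1})=\frac1K\Big(\frac{(1+t^2)^{m+1}+(1-t^2)^{m+1}}2-1\Big)\le\frac{e^{(m+1)t^2}}K.$$
Since $H_\ell(P)=P^{m+1}\ell$ and $|\ell|\le1$, the Cauchy–Schwarz inequality yields
$$\mathbb ED_\ell(P,U)=H_\ell(U)-\mathbb EH_\ell(P)\le e^{(m+1)t^2/2}/\sqrt K.\tag{11}$$

(a) Take $t=\min\{1,\sqrt{\log K/(2m+2)}\}$. Then (11) gives $t-2\varepsilon\le K^{-1/4}\le\varepsilon$. Thus $t\le3\varepsilon<1$, which is the claim.

(b) Take $t=2\varepsilon$. The left side of (11) is at least $3\gamma\varepsilon^2$, and the claim follows by taking logarithms.

(c) Let $Q_j$ be the conditional law of a uniform response given its first $j$ coordinates. This is a martingale, so
$$\sum_{j=0}^{p-1}\mathbb ED(Q_{j+1},Q_j)=H(Q_0)-\mathbb EH(Q_p)\le2.$$
Coordinate $j+1$ shows that $d_{\mathcal F}(Q_{j+1},Q_j)\ge1$. Hence $3\gamma p/4\le2$.

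(d) Take $t=1$. Adding the nonnegative term of the constant parity and using orthogonality,
$$\sum_{f\in\mathcal F}\mathrm{MMD}^2((1+f)U,U)\le2^{-p}\sum_yk(y,y)\le1.$$
Some $f$ therefore has $\mathrm{MMD}^2\le1/K$. $\square$

### B.5 Proof of Theorem 8

The learning bound is the standard bound for empirical risk minimization over a class of VC dimension one. For the second claim, suppose that one value of $m$ achieves accuracy $1/5$ for arbitrarily large $K$. Put $M=m+1$.

**Reduction to order-invariant losses.** Symmetrize each loss in all $M$ arguments, and pass to a pointwise convergent subsequence as $K\to\infty$. We obtain a symmetric function $h$ on $(\mathbb N\times\{0,1\})^M$ with $|h|\le1$. On finitely supported distributions, $P^Mh$ is concave and within $1/5$ of $R(P)$.

The *pattern* of an $M$-tuple consists of its labels and the order relations among its positions, including ties. There are finitely many patterns. Apply the infinite Ramsey theorem to successively finer roundings of $h$, and diagonalize. This gives an infinite set of positions on which $h$ converges, for each pattern, as the smallest position tends to infinity.

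These limits define a function $\bar h$ on $(\mathbb Q\times\{0,1\})^M$ that depends only on the pattern. The risk $R$ is invariant under increasing maps of the positions. Hence $\bar H(P)=P^M\bar h$ is still concave and within $1/5$ of $R$ on finitely supported distributions.

**The order of two adjacent points is invisible.** Fix a finitely supported $Q_0$ and a bounded open interval $J$ containing none of its positions. Define
$$B(u,u')=\int\bar h(u,u',w)\,dQ_0^{M-2}(w).$$
Let $\mu$ be finitely supported with total mass zero, and let $\nu$ be uniform on its support. Concavity at $(1-t)Q_0+t\nu$ in the direction $\mu$, followed by $t\downarrow0$, gives $B[\mu]\le0$. Fix a point $o$ with position outside $J$. The kernel
$$B(u,o)+B(o,u')-B(u,u')-B(o,o)$$
is then bounded and positive semidefinite. It equals $\langle e_u,e_{u'}\rangle$ for a bounded family of vectors in a Hilbert space.

Take increasing positions $t_1<t_2<\cdots$ in $J$. By order invariance, $B((t_i,0),(t_j,1))$ has one value for $i<j$ and one value for $i>j$. The terms involving $o$ do not depend on $i$ or $j$. Pass to a subsequence along which both $e_{(t_i,0)}$ and $e_{(t_i,1)}$ converge weakly. The two iterated limits of their inner products agree, so the two values of $B$ are equal.

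**Swapping.** Let $P$ be uniform on $2n$ points with distinct positions, $n$ of each label, where $n\ge2$. Exchange the positions of two adjacent points $u,u'$ with opposite labels, and consider the change in $P^M\bar h$:

- Tuples that do not contain both points keep their patterns.
- Tuples with exactly one copy of each contribute a fixed multiple of $B(u,u')$, where $Q_0$ is uniform on the other points. We have just shown that this value does not change.
- The remaining tuples have probability at most $M^3/n^3$.

One swap therefore changes $\bar H$ by at most $2M^3/n^3$. A sequence of $n^2$ swaps takes the arrangement with all zeros on the left, where $R=0$, to the arrangement with all ones on the left, where $R=1/2$. Thus $1/2\le2/5+2M^3/n$, which is false for large $n$. $\square$
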